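# The Cost of Hard Thresholding in Multivariate EWMA Charts for Transient Signals

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The multivariate EWMA chart with a hard threshold has been recommended for transient signals that affect few of $N$ channels. We ask how far its false detection probability (FDP) can be lowered without losing power of detection (POD) against any signal. For large $N$, a chart with a hyperbolic cosine score alarms no later, with probability tending to one uniformly over all signals, and lowers the FDP from $\alpha$ to nearly $\alpha^{\gamma(c)}$, where $c$ is the standardized threshold. The exponent $\gamma(c)>1$ is explicit, grows like $c\sqrt{\pi/8}$, and cannot be improved by any stopping rule. We also find the asymptotic FDP and POD of the hard-threshold chart itself. Its FDP carries a factor $N^2$ where smooth scores give $N$, and its POD has a correction of order $N^{-1/6}$ governed by fractional Brownian motion.

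**Keywords:** EWMA procedure; False detection probability; Hard threshold; Inadmissibility; Power of detection; Transient signal.

**Subject Classifications:** 62L10; 62C15; 60G70

## 1. Introduction

Suppose that $N$ independent normal data streams are watched for a signal of length $L$, and let $Z_{jt}$ be the standardized EWMA of channel $j$ at time $t$. The MEWMA chart (Lowry et al. (1992)) monitors $\sum_j Z_{jt}^2$. When few channels carry the signal, most terms add only noise. Wu and Wu (2022) and Wu and Siegmund (2022) therefore delete the terms with $|Z_{jt}|\le c$. The latter paper compares charts by POD for given FDP, both at the stationary state, and recommends this hard-threshold chart. It studies this chart by simulation only, although it gives approximations for the charts without a threshold.

For smooth scores, Siegmund et al. (2011) approximate the false positive rate by localization, and the power by a single look at the true position of the signal. For fixed samples, the hard-threshold test goes back to Fan (1996). Zhong et al. (2013) found it at least as powerful as two other thresholding tests, while Zhang et al. (2020) found soft thresholding better within a two-parameter family. These comparisons are made at specified mixture alternatives. Kock and Preinerstorfer (2023) compare tests over all alternatives, in terms of consistency. At a single time, a nonconvex acceptance region implies inadmissibility (Birnbaum (1955)), but this does not measure the loss.

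An operator rarely knows the number, strength or shape of the signals. We therefore ask a question that appears to be new: *what is the smallest FDP of a procedure that detects everything the hard-threshold chart detects?*

Section 2 gives the FDP and POD of the chart. The jump of the score changes the order of the FDP and makes the error of the single-look approximation as large as $N^{-1/6}$. Section 3 contains the main result, Theorem 3, which answers the question. It covers fixed $c$ and the sparse range $c^2=2r\ln N$, $r<1$. Section 4 concludes, and the longer proofs are in the Appendix.

## 2. The Hard-Threshold Chart

### 2.1 Definitions

Let $X_{jt}\sim N(\mu_{jt},1)$ be independent, with $\mu_{jt}=0$ for $t\le0$. For $0<\beta\le1/2$ put
$$Y_{jt}=(1-\beta)Y_{j,t-1}+\beta X_{jt},\qquad Z_{jt}=Y_{jt}\sqrt{(2-\beta)/\beta}.$$
We write $P^*_\mu$ for the law with signal array $\mu$ and stationary start. With $\Delta=-\ln(1-\beta)$ we have $Z_{jt}-EZ_{jt}=U_j(t\Delta)$, for independent Ornstein–Uhlenbeck processes $U_j$ with covariance $e^{-|s|}$.

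**Hard-threshold chart:** With $g(z)=z^2I_{[|z|>c]}$, $c>0$, the alarm time is
$$\tau=\inf\Big\{t\ge1:\ S_t=\sum_{j=1}^N g(Z_{jt})>b^2\Big\}.$$
Its FDP is $\alpha=\alpha(L)=P_0^*(\tau\le L)$ and its POD is $P^*_\mu(\tau\le L)$.

Let $E_\xi$ refer to $Z\sim N(\xi,1)$ and let $\bar\Phi=1-\Phi$. Put
$$G(\xi)=E_\xi g=(1+\xi^2)[\bar\Phi(c-\xi)+\bar\Phi(c+\xi)]+(c+\xi)\phi(c-\xi)+(c-\xi)\phi(c+\xi),$$
$\Gamma=G-G(0)$ and $\sigma^2=\mathrm{Var}_0\,g$. The law of $|Z|$ has monotone likelihood ratio in $\xi\ge0$, so $G'(\xi)>0$ for $\xi>0$. Limits are taken as $N\to\infty$, and $C$ denotes positive constants free of $N$.

### 2.2 Approximation for FDP

Fix $c$ and $x>G(0)$. Let $\psi(\theta)=\ln E_0e^{\theta g}$, choose $\theta\in(0,1/2)$ with $\psi'(\theta)=x$, and put $I(x)=\theta x-\psi(\theta)$. Define
$$p_N=\frac{e^{-NI(x)}}{\theta\sqrt{2\pi N\psi''(\theta)}},\qquad \lambda=\theta c^2,\qquad \rho=2\phi(c)e^{-\psi(\theta)},\qquad a_N=2\rho^2N^2\Delta .$$
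Here $p_N$ is the usual saddlepoint approximation to $P_0^*(S_1>Nx)$.

Start independent standard Brownian motions from a Poisson process with intensity $1$ on $(-\infty,0)$ and $e^\lambda$ on $(0,\infty)$. Let $J(v)$ be the net number of particles gained by $(0,\infty)$ between times $0$ and $v$, and put
$$\Theta(a)=E\Big[1-\exp\Big(\lambda\sup_{k\ge1}J(ka)\Big)\Big]^+ .$$

**Theorem 1.** *Let $b^2=Nx$. For any $\beta$ and $L$ with $L\min(1,N^2\beta)\to\infty$,*
$$\alpha(L)\sim1-\exp\{-L\,\Theta(a_N)\,p_N\}.$$
*The function $\Theta$ is positive and continuous, and tends to $1$ at infinity. As $a\to0$, $\Theta(a)/a\to\mathcal H\in(0,\infty)$.*

The proof is in Section 5.1.

**Remark.** When $N^2\beta\to0$, the false alarm rate is $2\rho^2\mathcal HN^2\beta p_N$. For a smooth score, localization gives a factor of order $\min(1,N\beta)$ in place of $\Theta(a_N)$. Used here, it would understate the rate by a factor of order $N$. When $N^2\beta\to\infty$ and $Lp_N\to0$, the Bonferroni bound is asymptotically exact.

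### 2.3 POD and comparison

Fix $c$ and let $\mu_{jt}=\mu_j$ for $1\le t\le L$. Suppose that $\beta L\to T\in(0,\infty)$. Suppose also that the means $\xi_j=EZ_{jL}$ are uniformly bounded and that their empirical law converges to $\Pi\ne\delta_0$. Put $m_N=\sum G(\xi_j)$, $s_N^2=\sum\mathrm{Var}_{\xi_j}g$, and
$$\nu^2=\frac{2c^4}{\sqrt\pi}\int[\phi(c-\xi)+\phi(c+\xi)]\,d\Pi,\qquad d=\frac1{e^T-1}\int\xi G'(\xi)\,d\Pi .$$
Let $B_{1/4}$ be standard fractional Brownian motion with Hurst index $1/4$.

**Theorem 2.** *If $N^{2/3}\beta\to a\in[0,\infty)$, then uniformly in $b$,*
$$P^*_\mu(\tau\le L)=\Phi\Big(\frac{m_N-b^2+\kappa N^{1/3}}{s_N}\Big)+o(N^{-1/6}),$$
*where $\kappa=E\sup_s\{\nu B_{1/4}(s)-d\,s\}\in(0,\infty)$. The supremum is over $\{0,a,2a,\dots\}$, or over $[0,\infty)$ if $a=0$.*

The proof is in Section 5.2. The index $1/4$ is familiar from currents of independent particles (Harris (1965), Dürr et al. (1985)).

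Now compare the chart with an oracle who knows when the signal ends and applies the single test $S_L>b_1^2$. The chart does better.

**Corollary 1.** *Suppose also that $\ln L=o(N^{1/3})$ and that both procedures have the same fixed power in $(0,1)$. With $\theta$ corresponding to $x=\int G\,d\Pi$,*
$$\alpha(L)/P_0^*(S_L>b_1^2)=\exp\{-(\theta\kappa+o(1))N^{1/3}\}.$$

**Proof.** Theorem 2 and the Berry–Esseen theorem give $b^2-b_1^2\sim\kappa N^{1/3}$ and $b^2/N\to x$. Uniformly for $y$ near $x$, $\ln P_0^*(S_1>Ny)=-NI(y)+O(\ln N)$ (Petrov (1965)), and $I'(x)=\theta$. Finally, $1\le\alpha(L)/P_0^*(S_1>b^2)\le L$. ∎

## 3. Improving FDP without Losing POD

### 3.1 The best replacement score

Put $\ell_\xi(z)=e^{-\xi^2/2}\cosh(\xi z)-1$. Then $E_\zeta\ell_\xi=E_0\ell_\zeta\ell_\xi=\cosh(\zeta\xi)-1$. Write $k(\xi)=\cosh(\xi^2)-1$ and define
$$\gamma=\gamma(c)=\sigma^2\inf_{\xi>0}\frac{k(\xi)}{\Gamma(\xi)^2}.\tag{3.1}$$
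The scores $\ell_\xi$ and the three-point priors used below come from Ingster's theory of minimax testing (Ingster and Suslina (2003)). The next lemma shows that a single such score responds to every shift at least as strongly as $g$, with a smaller null variance.

**Lemma 1.** *If $c>1$, the infimum in (3.1) is attained at a unique $\xi_c$; put $h=A\ell_{\xi_c}$ with $A=\Gamma(\xi_c)/k(\xi_c)$. If $c\le1$, put $h(z)=A(z^2-1)$ with $A=G''(0)/2$. Then $\gamma>1$, $E_0h=0$, $E_0h^2=\sigma^2/\gamma$, and*
$$H(\xi):=E_\xi h\ge\Gamma(\xi)\quad\text{for all }\xi.\tag{3.2}$$
*As $c\to\infty$, $\xi_c-c/2\to0$ and $\gamma(c)\sim c\sqrt{\pi/8}$.*

**Proof.** Integration by parts gives
$$G''(0)/2=c^3\phi(c)+G(0),\qquad G^{(4)}(0)=2c^3(c^2-1)\phi(c).$$
The first quantity equals $1$ at $c=0$ and has derivative $c^2(1-c^2)\phi(c)$ in $c$. Hence $A>1$ when $c\le1$. When $c>1$, the second formula shows that $\Gamma^2/k$ increases near $0$. This ratio vanishes at infinity, so it has a positive critical point. For now let $\xi_c$ be any such point.

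Let $f=h-g+G(0)$. As a function of $z^2$, it is increasing on $[0,c^2]$, is convex on $(c^2,\infty)$, and tends to $+\infty$. So its signs on $(0,\infty)$ form a subsequence of $-,+,-,+$.

We use two forms of Descartes' rule (Pólya and Szegő (1976, Part V, Chapter 1)). A Mellin transform has no more real zeros than its integrand has sign changes. An entire power series has no more positive zeros, counted with multiplicity, than its coefficients have sign changes.

By the first rule, $\Lambda(s)=E_0[f(Z)|Z|^{2s}]$ has at most three zeros in $[0,\infty)$. One of them is $s=0$, and $\Lambda(s)>0$ for large $s$. Moreover
$$e^{\xi^2/2}\{H(\xi)-\Gamma(\xi)\}=\sum_{n\ge1}\Lambda(n)\frac{\xi^{2n}}{(2n)!}.\tag{3.3}$$

Let $c\le1$. Then $\Lambda(1)=0$ and $\Lambda(2)=-G^{(4)}(0)\ge0$. If $\Lambda(n)<0$ for some $n\ge3$, there would be further zeros in $[2,n)$ and in $(n,\infty)$, four in all. This proves (3.2). Since $\Gamma\le A\xi^2$ and $k\ge\xi^4/2$, the supremum of $\Gamma^2/k$ is its limit at $0$, namely $2A^2=E_0h^2$.

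Let $c>1$. The coefficients in (3.3) change sign at most twice, so $H-\Gamma$ has at most two positive zeros. At $\xi_c$ we have $H=\Gamma$ and $H'=Ak'/2=\Gamma'$, which accounts for both. As $H-\Gamma$ is eventually positive, (3.2) follows. For positive $\xi\ne\xi_c$, the Cauchy–Schwarz inequality now gives
$$\Gamma(\xi)\le A\,E_0\ell_\xi\ell_{\xi_c}<A\sqrt{k(\xi)k(\xi_c)}.$$
So $\xi_c$ is the unique maximizer of $\Gamma^2/k$, and $E_0h^2=\sigma^2/\gamma$.

In both cases $1/\gamma$ is the squared null correlation of $g$ and $h$, which is less than one.

As $c\to\infty$, we have $\sigma^2\sim2c^3\phi(c)$ and, uniformly for $|\xi-c/2|\le1$,
$$\Gamma(\xi)\sim2c\,\phi(c-\xi),\qquad \frac{\Gamma(\xi)^2}{k(\xi)}\sim\frac{4c^2}{\pi}e^{-c^2/2-2(\xi-c/2)^2}.$$
Thus there is a critical point at $c/2+o(1)$. It must be $\xi_c$, and the formula for $\gamma$ follows. ∎

### 3.2 Uniform comparison

Write the control limit as $b^2=NG(0)+u\sigma\sqrt N$. We assume that $c$ is fixed or tends to infinity, and that for some fixed $\delta\in(0,1/4)$,
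$$u\to\infty,\qquad \ln L=o(u^2),\qquad u^2e^{(1/2+2\delta)c^2}=o(N).\tag{3.4}$$

Fix $\epsilon\in(0,1/4)$. The exponential tails of $h$ must be tempered, so for $M>c$ put
$$\tilde g(z)=\begin{cases}(1+\epsilon)h(z),&|z|\le M,\\ (1+\epsilon)h(M)+z^2-M^2,&|z|>M.\end{cases}$$

**Cosh chart:** The alarm time is
$$\tilde\tau=\inf\Big\{t\ge1:\ \sum_{j=1}^N\{\tilde g(Z_{jt})-E_0\tilde g\}>(1-\epsilon)u\sigma\sqrt N\Big\}.$$
We take $M$ to be a sufficiently large constant if $c$ is fixed, and $M=(1+\delta)c$ if $c\to\infty$.

**Theorem 3.** *Assume (3.4). Then $\ln\alpha\sim-u^2/2$, and the following hold for large $N$.*

*(i) There is a constant $\eta>0$ such that, for every signal array $\mu$,*
$$P_\mu^*(\tau\le L,\ \tilde\tau>\tau)\le\alpha^\eta .$$

*(ii) $P_0^*(\tilde\tau\le L)\le\alpha^{(1-4\epsilon)\gamma(c)}$.*

*(iii) Suppose also that $c(1-\beta)^L\to0$. If a stopping rule $\tau'$ satisfies $P_\mu^*(\tau'\le L)\ge P_\mu^*(\tau\le L)-1/2$ for every $\mu$, then*
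$$P_0^*(\tau'\le L)\ge\alpha^{(1+o(1))\gamma(c)}.$$
*If $\tau'$ is the first entrance time of $(Z_{1t},\dots,Z_{Nt})$ into a set, the hypothesis is needed only for signals that are constant on $1\le t\le L$.*

The following lemma, proved in Section 5.3, shows that tempering preserves (3.2).

**Lemma 2.** *Let $D=\tilde g-g-E_0(\tilde g-g)$ and $B=1+\sup|D|$. For large $N$ we have $B\le Ce^{2\delta c^2/3}$ and $\mathrm{Var}_0\,\tilde g\le(1+\epsilon)^2\sigma^2/\gamma$. Further, there is a constant $C_0$ such that for all $\xi$,*
$$E_\xi D\ge0,\qquad E_\xi D^2\le C_0(\sigma^2+B\,E_\xi D).\tag{3.5}$$

**Proof of Theorem 3.** Put $w=u/(\sigma\sqrt N)$. By (3.4) and the two lemmas, $\gamma w(B+c^2)\to0$.

Let $f$ be $g-E_0g$ or $\tilde g-E_0\tilde g$, so that $|f(z)|\le B+z^2$. By Taylor's formula, $E_0e^{sf}=1+\frac12s^2E_0[f^2e^\zeta]$ with $|\zeta|\le|sf|$. Hence, for $s=O(\gamma w)$,
$$\ln E_0e^{sf}=\tfrac12s^2\{(1+o(1))E_0f^2+o(\sigma^2/\gamma)\}.\tag{3.6}$$
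For fixed $c$ this follows by dominated convergence. For $c\to\infty$, $\zeta\to0$ uniformly on $|z|\le3c$, and the remaining range contributes $O(B^2e^{-2c^2})=o(\sigma^2/\gamma)$.

Applied to $g$, (3.6) and the Gärtner–Ellis theorem give $\ln P_0^*(S_1>b^2)\sim-u^2/2$. Since $\ln L=o(u^2)$, we get $\ln\alpha\sim-u^2/2$.

(i) On the event in question, $\sum_jD(Z_{jt})<-\epsilon u\sigma\sqrt N$ at $t=\tau$. Take $s=\epsilon w/(2C_0)$. As $sB\to0$, (3.5) gives, for every $\xi$,
$$E_\xi e^{-sD}\le1-sE_\xi D+s^2E_\xi D^2\le1+C_0s^2\sigma^2 .$$
Whatever the signal, the $Z_{jt}$ at a fixed $t$ are independent normal variables with unit variance. Markov's inequality and a union over $t$ bound the probability by $L\exp\{-\epsilon^2u^2/(4C_0)\}$.

(ii) Apply (3.6) to $\tilde g$ with $s=(1-\epsilon)\gamma w/(1+\epsilon)^2$. Markov's inequality gives
$$P_0^*(\tilde\tau\le L)\le L\exp\Big\{-(1+o(1))\Big(\frac{1-\epsilon}{1+\epsilon}\Big)^2\frac{\gamma u^2}2\Big\},$$
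and $(1-\epsilon)^2/(1+\epsilon)^2>1-4\epsilon$.

(iii) Take $\xi=\xi_c$ if $c>1$. Otherwise take a fixed $\xi>0$ with $\sigma^2k(\xi)/\Gamma(\xi)^2\le(1+\epsilon)\gamma$. Let each channel be affected independently with probability
$$q=\frac{(1+\epsilon)u\sigma}{\sqrt N\,\Gamma(\xi)}\to0 .$$
An affected channel receives a signal proportional to $(1-\beta)^{L-t}$ on $1\le t\le L$, with a random sign, scaled so that $EZ_{jL}=\pm\xi$. Call the resulting mixture $\bar P$.

Under $\bar P$, $S_L-NG(0)$ has mean $(1+\epsilon)u\sigma\sqrt N$. Since $E_\xi g^2\le C(1+c^2)\Gamma(\xi)$, its variance is at most
$$N\sigma^2+C(1+c^2)u\sigma\sqrt N=o(u^2\sigma^2N).$$
Thus $\bar P(\tau\le L)\to1$, and $\bar P(\tau'\le L)\ge1/3$ eventually.

Put $\omega^2=1-(1-\beta)^{2L}$. The likelihood ratio of $\bar P$ to $P_0^*$ is $\prod_j\{1+q\ell_{\xi/\omega}(V_j)\}$, where the $V_j$ are independent standard normal under $P_0^*$. For $y\ge-q$,
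$$(1+y)^{1+\epsilon}\le1+(1+\epsilon)y+\frac{\epsilon(1+\epsilon)y^2}{2(1-q)}.$$
Hölder's inequality therefore gives, for any event $\mathcal E$,
$$-\ln P_0^*(\mathcal E)\le-\frac{1+\epsilon}{\epsilon}\ln\bar P(\mathcal E)+\frac{(1+\epsilon)Nq^2k(\xi/\omega)}{2(1-q)}.\tag{3.7}$$
The extra assumption implies $k(\xi/\omega)\sim k(\xi)$. For $\mathcal E=\{\tau'\le L\}$, the right side is then at most $(1+o(1))(1+\epsilon)^4\gamma u^2/2$. As $\epsilon$ is arbitrary, the bound follows.

For an entrance time, use constant signals with $EZ_{jL}=\pm\xi$. At some $t\le L$ the EWMA vector lies in the alarm set with $\bar P$-probability at least $1/(3L)$. Its likelihood ratio has the form above, with $\xi/\omega$ replaced by a number not exceeding $\xi$. So (3.7) applies again, and $\ln L=o(u^2)$ completes the proof. ∎

**Example.** Wu and Siegmund (2022) take $\beta=0.05$ and delete the channels with $|Y_{jt}|\le0.5$, so that $c=3.12$. Evaluating (3.1) gives $\xi_c\approx1.8$ and $\gamma\approx2.05$. For large $N$, the score $\cosh(1.8z)$ thus roughly squares the FDP with no asymptotic loss of POD. Their value $N=20$ is far too small for (3.4), and we make no claim about their tables. For $c\le1$ the best replacement is, apart from its tails, the ordinary MEWMA score.

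**Remark.** Condition (3.4) excludes the case $b^2=Nx$ of Theorem 1. The chart is dominated there too, provided $\ln L=o(N)$. Let
$$D_1=I_{[c-\eta<|z|\le c]}-I_{[c<|z|\le c+\eta]}.$$
Then $|E_\xi D_1|\le\eta^2/2$ for all $\xi$, whereas the mean of $D_1$ under the density $\phi e^{\theta g-\psi}$ is $-\rho(e^\lambda-1)\eta+O(\eta^2)$. Use the score $g+sD_1$ with limit $N(x-s\eta^2)$. By Hoeffding's inequality, the probability in (i) is at most $Le^{-N\eta^4/8}$. Markov's inequality at $\theta$ gives an FDP exponent larger than $I(x)$, if $\eta$ and then $s$ are small.

## 4. Conclusion

With many channels, the hard-threshold chart can be replaced by one that uses the same EWMA recursions, detects the same signals, and has FDP close to $\alpha^{\gamma(c)}$. The gain in the exponent is unbounded in the sparse range for which thresholding is intended. If the hard threshold is kept, Theorems 1 and 2 should replace the approximations made for smooth scores.

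All results are asymptotic and assume independent channels. We have no closed forms for $\mathcal H$ and $\kappa$, and we have not determined the best exponent when $b^2=Nx$.

## 5. Appendix

Write $g(z)=c^2I_{[|z|>c]}+r(z)$ with $r(z)=(z^2-c^2)^+$. The inequalities of Berry–Esseen, Rosenthal and Kolmogorov–Rogozin are in Petrov (1995). The last one says that if i.i.d. variables give mass at most $1-\eta$ to every unit interval, then a sum of $N$ of them gives mass at most $C/\sqrt{N\eta}$ to every unit interval.

### 5.1 Proof of Theorem 1

We combine the change of measure of Siegmund et al. (2011) with the blocking method of Pickands (1969). Write $P=P_0^*$, $p=p_N$, $n=2\rho^2N^2$ and $S(s)=\sum_jg(U_j(s))$.

**Step 1: short intervals.** Suppose that nonempty compact sets $F_N\subset[0,K]$ converge to $F$ in the Hausdorff metric. We show that
$$p^{-1}P\Big(\sup_{v\in F_N}S(v/n)>Nx\Big)\to\Psi(F):=E\exp\Big(\lambda\max_FJ\Big),\tag{5.1}$$
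and that $\Psi$ is continuous. Let $dQ/dP=e^{\theta S(0)-N\psi}$ and $W=\sup_{F_N}\{S(v/n)-S(0)\}$. The left side of (5.1) equals
$$\theta\sqrt{2\pi N\psi''}\;E_Q\big[e^{-\theta(S(0)-Nx)};\ S(0)-Nx>-W\big].\tag{5.2}$$
Under $Q$ the channels are i.i.d. with unchanged dynamics, and $U_j(0)$ has the bounded sub-Gaussian density $\phi e^{\theta g-\psi}$.

*The jumps.* Put $y_j(v)=N\rho(|U_j(v/n)|-c)$. Then $N$ times the density of $y_j(0)$ is bounded. It tends to $1$ on the negative and to $e^\lambda$ on the positive half-line. Given $y_j(0)=y$, the path converges weakly to Brownian motion from $y$, and it touches $0$ during $[0,K]$ with probability at most $Ce^{-y^2/C}$.

Let $\mathcal A$ be the set of touching channels. It follows that $|\mathcal A|$ is binomial with bounded mean, and that the touching paths converge in law to those of the Poisson system. Let $J_N$ be their net flow into $(0,\infty)$.

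The maximum of the flow over $F$ is determined by the initial signs and by the signs of $\max_{v\in F}\min_{j\in\mathcal I}y_j(v)$, $\mathcal I\subset\mathcal A$. These quantities are continuous in $F$ and in the paths. In the limit they are almost surely nonzero, because a common translation of the starting points translates them. Hence $\max_{F_N}J_N\Rightarrow\max_FJ$. Each exponential moment stays bounded, since $|J_N|\le|\mathcal A|$. The same argument shows that $\Psi$ is continuous.

*The continuous part.* Let $R(s)=\sum_jr(U_j(s))$ and $R^*=\sup_{s\le K/n}|R(s)-R(0)|$. Since $|r(z)-r(z')|\le|z-z'|(|z|+|z'|)$, an increment of one summand has subexponential norm at most $C|s-s'|^{1/2}$. Its mean is $O(|s-s'|)$ by the Itô–Tanaka formula, as $U_j(s)$ has a bounded density under $Q$.

By Bernstein's inequality, $R(s)-R(s')$ has subexponential norm at most $C(N|s-s'|)^{1/2}$. Chaining (van der Vaart and Wellner (1996, Section 2.2)) bounds the norm of $R^*$ by $CN^{-1/2}$. By Hölder's inequality, for each $\varepsilon>0$,
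$$\sqrt N\,E_Q[e^{\lambda|\mathcal A|+\theta R^*};R^*>\varepsilon]\to0.$$
Up to $o(1)$, (5.2) therefore lies between its values with $W$ replaced by $c^2\max_{F_N}J_N\pm\varepsilon$.

*The local limit.* Condition on $\mathcal A$ and its paths. The other $g(U_j(0))$ are i.i.d., each conditioned on an event of probability $1-O(1/N)$. By Hölder's inequality they have mean $x+O(N^{-3/4})$, variance $\psi''+o(1)$ and bounded third moment, so the central limit theorem applies. Their characteristic function $\chi_N$ is within $O(1/N)$ of the fixed nonlattice characteristic function $\chi$ of $g$ under $Q$. Hence
$$|\chi_N|^{N/2}\le C\max(|\chi|,1/2)^{N/2}.$$

With this domination, Fourier inversion gives the local limit theorem as in Stone (1965). That is, when $|\mathcal A|$ and $\sum_{\mathcal A}g(U_j(0))$ stay bounded, $\sqrt{2\pi N\psi''}$ times the conditional law of $S(0)-Nx$ converges vaguely to Lebesgue measure. Whenever $|\mathcal A|\le N/2$, the same measure gives mass at most $C$ to unit intervals, by Kolmogorov–Rogozin.

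Thus the conditional version of (5.2) with $W=y$ tends to $e^{\theta y}$ and is at most $Ce^{\theta y}$. The event $|\mathcal A|>N/2$ contributes an exponentially small amount. Taking expectations and letting $\varepsilon\to0$ proves (5.1).

**Step 2: two exceedances.** Let $V=\{g(U(0))+g(U(s))\}/2$. With probability at least $\min(\sqrt s,1)/C$, exactly one of $|U(0)|$ and $|U(s)|$ exceeds $c$. Hence
$$Ee^{\theta V}=e^\psi-\tfrac12E\big(e^{\theta g(U(0))/2}-e^{\theta g(U(s))/2}\big)^2\le e^\psi\{1-\min(\sqrt s,1)/C\}.$$
Tilt each channel by $e^{\theta V}$. The tilted law is at least $e^{-\psi}P$, so it gives $\{V=0\}$ and $\{V>2\}$ probabilities bounded below uniformly in $s$. By Kolmogorov–Rogozin, the tilted expectation of $e^{-\theta(\sum V_j-Nx)}$ on $\{\sum V_j>Nx\}$ is at most $C/\sqrt N$. Therefore
$$P(S(0)>Nx,\ S(s)>Nx)\le P\Big(\sum_jV_j>Nx\Big)\le Cp\,e^{-N\min(\sqrt s,1)/C}.\tag{5.3}$$

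We now pass to subsequences along which $a_N$ converges in $[0,\infty]$. In Steps 3 and 4 we assume $L\Delta\le N^4$ and prove $\alpha(L)\sim L\Theta(a_N)p$, a quantity that then tends to zero.

**Step 3: $a_N\to a\in(0,\infty]$.** Let $A_t=\{S_t>Nx\}$. Splitting at the last exceedance gives
$$\alpha(L)=\sum_{l=0}^{L-1}P\big(A_0\setminus(A_1\cup\dots\cup A_l)\big).$$
For $a<\infty$ and fixed $l\ge1$, (5.1) shows that the $l$th term divided by $p$ tends to
$$\Theta_l(a)=\Psi(\{0,a,\dots,la\})-\Psi(\{a,\dots,la\})=E\Big[1-\exp\Big(\lambda\max_{1\le k\le l}J(ka)\Big)\Big]^+.$$
By (5.3), every later term differs from the $l$th by at most
$$Cp\Big\{\sum_{k>l}e^{-\sqrt{ka_N}/C}+Le^{-N/C}\Big\},$$
and here $L=O(N^6)$. Letting $N$ and then $l$ grow gives $\alpha(L)/(Lp)\to\Theta(a)$. For $a=\infty$, the same bound with $l=0$ gives the limit $1$.

The variable $J(v)$ is a difference of independent Poisson variables with means $\sqrt{v/2\pi}$ and $e^\lambda\sqrt{v/2\pi}$. With $\Theta_0=1$, it follows that
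$$0\le\Theta_l(a)-\Theta(a)\le\sum_{k>l}Ee^{\lambda J(ka)/2}=\sum_{k>l}\exp\big\{-(e^{\lambda/2}-1)^2\sqrt{ka/2\pi}\big\}.$$
So $\Theta$ is continuous and tends to $1$ at infinity. Watching only every $k$th time shows that $\Theta(a)\ge\Theta(ka)/k$, which is positive for large $k$.

**Step 4: $a_N\to0$.** Fix $a\in(0,1)$, let $m=\lceil1/a\rceil$, and watch only every $\lceil a/a_N\rceil$th time. By Step 3, this thinned chart has FDP asymptotic to $La_Np\,\Theta(a)/a$.

Cover the horizon by at most $(1+o(1))La_N$ blocks of $m$ thinned steps. The two end blocks contribute $O(p)$. Apart from these, if only the full chart alarms, then some block contains an exceedance but none at a thinned time. By (5.1), every limit point of $\alpha(L)/(La_Np)$ lies in $[\Theta(a)/a,\ \Theta(a)/a+\varepsilon(a)]$, where
$$\varepsilon(a)=\Psi([0,ma])-\Psi(\{0,a,\dots,ma\})\to0\quad\text{as }a\to0 .$$
The limit points do not depend on $a$. Hence there is only one, $\mathcal H=\lim_{a\to0}\Theta(a)/a$, and it is positive and finite.

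**Step 5: $L\Delta>N^4$.** Alternate $k\to\infty$ blocks of length $l=\lceil N^3/\Delta\rceil$ with gaps of length $\lceil N^2/\Delta\rceil$. By Steps 3 and 4, the gaps and the remainder contribute $o(L\Theta(a_N)p)$.

The chi-square distance between the joint law of two state vectors at lag $s$ and the product law is $(1-e^{-2s})^{-N}-1$. By the Markov property, the blocks are thus within total variation $Ck\sqrt Ne^{-N^2}=o(kp)$ of independence. So
$$\alpha(L)=1-\{1-\alpha(l)\}^k+o(L\Theta(a_N)p).$$
This proves the theorem when $L\Theta(a_N)p$ is bounded. The remaining case follows by monotonicity in $L$. ∎

### 5.2 Proof of Theorem 2

Run time backwards, with $s=(L-t)\Delta$. By reversibility the channels are
$$Z_j(s)=U_j(s)+\xi_j\frac{e^{L\Delta}-e^s}{e^{L\Delta}-1},\qquad0\le s\le L\Delta .$$
With $S(s)=\sum_jg(Z_j(s))$, write
$$S(s)-S(0)=c^2\bar J(s)+\bar R(s)-m(s).$$
Here $\bar J$ and $\bar R$ are the centered increments of $\sum I_{[|Z_j|>c]}$ and $\sum r(Z_j)$, and $m(s)=ES(0)-ES(s)$. The function $m$ is increasing, and $m'(s)/N\to d$ as $N\to\infty$ and $s\to0$. Hence $m(s)\ge Ns/C$ throughout.

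**Oscillations.** On an interval of length $\ell$, the path $|Z_j|$ touches $c$ with probability at most $C\sqrt\ell$. For $|s-s'|\ge N^{-2}/2$, Rosenthal's inequality then gives
$$\|\bar J(s)-\bar J(s')\|_8\le CN^{1/2}|s-s'|^{1/4}.$$
On an interval of length at most $N^{-2}$, the oscillation of $\bar J$ is at most the number of touching channels plus its mean, which is bounded in $L^8$. Also $\|\bar R(s)-\bar R(s')\|_8\le C(N|s-s'|)^{1/2}$.

Apply dyadic chaining, stopped at scale $N^{-2}$ for $\bar J$. On any interval of length $\ell\ge N^{-2}$ it yields
$$\|\mathrm{osc}\,\bar J\|_8\le CN^{1/2}\ell^{1/4},\qquad\|\mathrm{osc}\,\bar R\|_8\le C(N\ell)^{1/2}.\tag{5.4}$$
Summing Markov's inequality over the ranges $[2^i\ell,2^{i+1}\ell]$ gives
$$P\big(c^2|\bar J(s)|+|\bar R(s)|\ge m(s)\text{ for some }s\ge\ell\big)\le C(N^{2/3}\ell)^{-6}.\tag{5.5}$$

Let $W$ be the maximum of $S(s)-S(0)$ over the observation times, so that the POD is $P(S(0)+W>b^2)$. Let $W'$ be the maximum of $c^2\bar J-m$ over the observation times with $s\le N^{-1/2}$. By (5.4) and (5.5),
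$$P(|W-W'|>N^{7/24})=O(N^{-1/3}).\tag{5.6}$$

**The limit of $W'$.** As $s,s'\to0$, the probability that $|Z_j(s)|$ and $|Z_j(s')|$ lie on opposite sides of $c$ is, uniformly in $j$,
$$(2+o(1))[\phi(c-\xi_j)+\phi(c+\xi_j)]\sqrt{|s-s'|/\pi}.$$
So the increments of $c^2N^{-1/3}\bar J(N^{-2/3}v)$ have limiting variance $\nu^2|v-v'|^{1/2}$. The summands are bounded, so Lindeberg's theorem gives finite-dimensional convergence to $\nu B_{1/4}$. Tightness follows from (5.4).

By (5.5), the range of large $v$ is negligible. Together, (5.4) and (5.5) give $P(W'>yN^{1/3})\le Cy^{-6}$ for $y\ge1$. Thus $N^{-1/3}W'$ is uniformly integrable and its mean tends to $\kappa<\infty$. Clearly $\kappa>0$.

**Decoupling.** Let $\mathcal G$ record which channels touch $c$ during $[0,N^{-1/2}]$, together with their paths. Then $W'$ is $\mathcal G$-measurable. Outside an exponentially small event there are at most $N^{4/5}$ such channels.

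Given $\mathcal G$, the other channels are independent, and each is conditioned on an event of probability $1-O(N^{-1/4})$. This changes the first three moments of its score by $o(1)$, uniformly. Hence the conditional variance of $S(0)$ is $s_N^2(1+o(1))$, and its conditional mean has expectation $m_N$ and variance $o(N)$.

The conditional Berry–Esseen theorem now gives
$$P(y-W'<S(0)\le y\mid\mathcal G)=\frac{W'}{s_N}\Big\{\phi\Big(\frac{m_N-y}{s_N}\Big)+\varepsilon_N\Big\}+O(N^{-1/2}),$$
where $\varepsilon_N$ is bounded and tends to zero in probability, uniformly in $y$. Take expectations and add $P(S(0)>y)=\Phi((m_N-y)/s_N)+O(N^{-1/2})$. Uniformly in $y$,
$$P(S(0)+W'>y)=\Phi\Big(\frac{m_N-y+\kappa N^{1/3}}{s_N}\Big)+o(N^{-1/6}).$$
Apply this at $y=b^2\pm N^{7/24}$ and use (5.6). ∎

### 5.3 Proof of Lemma 2

Put $f=(1+\epsilon)h-g$ and $f_M(z)=f(\min(|z|,M))$. Then $\tilde g=g+f_M$ and $D=f_M-E_0f_M$. By (3.2),
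$$E_\xi f-E_0f\ge\epsilon H(\xi).\tag{5.7}$$
In both cases below, $f$ increases on $[M,\infty)$. Therefore $|\tilde g(z)-\tilde g(z')|\le(1+\epsilon)|h(z)-h(z')|$, which gives the variance bound. By symmetry we take $\xi\ge0$.

**Fixed $c$.** Here $D$ is bounded, so only $E_\xi D\ge0$ needs proof. Choose $M_0>c$ such that $f$ increases beyond $M_0$ and $f(M_0)>E_0f$. Then choose $K$ such that $E_\xi f_{M_0}>E_0f$ for $\xi>K$. For these $\xi$ and all $M\ge M_0$, we have $E_\xi f_M>E_0f\ge E_0f_M$.

On $[0,K]$, the even function $E_\xi D$ vanishes at $0$. As $M\to\infty$ it converges in $C^2$ to the left side of (5.7), which is at least $\xi^2/C$. So it is nonnegative for large $M$.

**The case $c\to\infty$.** Let $\hat h=h+A=Ae^{-\xi_c^2/2}\cosh(\xi_cz)$. The asymptotics in Lemma 1 give $G(0)\le A$ and
$$\hat h(c+y)\sim c\sqrt{2/\pi}\,e^{\xi_cy}\quad\text{uniformly in }y\ge0 .$$
This proves the bound on $B$ and the monotonicity of $f$ beyond $M$.

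The remainder $f_*=f-f_M$ satisfies $0\le f_*\le2\hat hI_{[|z|>M]}$. Completing the square gives, uniformly for $\xi\le M/2$,
$$E_\xi[\hat h;|Z|>M]\le2\bar\Phi(M-\xi-\xi_c)\,E_\xi\hat h=o(E_\xi\hat h),\qquad E_\xi\hat h=A\cosh(\xi\xi_c).\tag{5.8}$$
We check (3.5) in three ranges.

(a) *$\xi\le1/c$.* Here $\ell_\xi(z)\le c^2\xi^2\cosh(z/c)$. By (5.8),
$$E_\xi f_*-E_0f_*\le2c^2\xi^2E_{1/c}f_*=o(Ac^2\xi^2)=o(H(\xi)).$$
So $E_\xi D\ge0$ by (5.7). Moreover,
$$E_\xi D^2\le\cosh(3)\,E_0D^2+B^2E_0[\cosh(Z/c);|Z|>3c]\le C\sigma^2 .$$

(b) *$1/c\le\xi\le M/2$.* Now $\xi\xi_c\ge1/3$, so $A\le E_\xi\hat h\le CH(\xi)$. By (5.7) and (5.8), $E_\xi D\ge\epsilon H(\xi)/2$. Since $|f_M|\le2\hat h+2A+g$ and $G\le H+A$, we also have $E_\xi|D|\le CH(\xi)$. Hence $E_\xi D^2\le CB\,E_\xi D$.

(c) *$\xi\ge M/2$.* With $\hat h_M(z)=\hat h(\min(|z|,M))$,
$$|D-(1+\epsilon)\hat h_M|\le7A+M^2I_{[|z|>c]}.$$
By the monotone likelihood ratio and (5.8),
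$$E_\xi\hat h_M\ge E_{M/2}\hat h_M\sim A\cosh(M\xi_c/2)\gg A.$$
By the same monotonicity and Mills' ratio,
$$E_\xi[\hat h_M\mid|Z|>c]\ge\hat h(c+1)\,P_{M/2}(|Z|>c+1\mid|Z|>c)\ge e^{\delta c/2}/C\gg M^2 .$$
Thus $E_\xi D$ and $E_\xi|D|$ both equal $(1+\epsilon+o(1))E_\xi\hat h_M$, uniformly in this range, and (3.5) follows. ∎
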